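# Why Does Batch Normalization Smooth the Loss? A Proof by Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BatchNorm) is a standard component of deep networks. A well-known account of its benefits rests on two theorems of Santurkar, Tsipras, Ilyas and Mądry, which bound the gradient of a batch-normalized loss and its curvature along that gradient. Their proof computes the Jacobian of the normalization and then expands a full Hessian. We show that neither computation is needed. If a batch is rotated so that its mean and variance stay fixed, BatchNorm acts on it as an affine map. This gives an identity between two functions of the rotation angle. Its first derivative yields the Lipschitzness theorem, and its second derivative yields the smoothness theorem. Both come out as equalities.

## 1 Introduction

BatchNorm [10] standardizes the output of each unit over a mini-batch, and often makes deep networks much easier to train. Santurkar et al. [12] attributed this to a better-behaved optimization landscape. Their main theoretical result has two parts. The first (their Theorem 4.1) bounds the gradient of the loss with respect to the input of a BatchNorm layer. The second (their Theorem 4.2) bounds the Hessian in the direction of that gradient.

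The statements are short, but the proof of the second is long. It starts from closed forms for the derivatives of BatchNorm, expands the Hessian into eighteen matrix terms, regroups them, and cancels most of them using four auxiliary identities. The first-order part has since received a geometric explanation [6, 14], but those arguments stop at the Jacobian.

**Our Contributions.** We prove both theorems at full strength with one argument, which uses only the chain rule and Pythagoras' theorem. It never computes a derivative of BatchNorm, of the standard deviation, or of any quotient or square root. The smoothness theorem costs one more differentiation of the scalar identity that gives the Lipschitzness theorem. The complete proof is in Appendices A.1–A.3.

As by-products, we recover the rest of the Hessian and the weight-space Lipschitz bound of [12]. The printed form of the latter needs a correction, which we give.

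Section 2 explains the idea and Section 3 states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Batch normalization and standardized batches

Consider one unit and a mini-batch of size $m\ge 2$, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector. Call $u\in\mathbb R^m$ *standardized* if it has mean zero and variance one, that is,

$$\langle \mathbf 1,u\rangle=0,\qquad \|u\|^2=m .$$

Every non-constant batch can be written uniquely as $au+b\mathbf 1$ with $u$ standardized and $a>0$. Here $b$ is its mean and $a$ is its standard deviation. By definition, BatchNorm replaces these two numbers with its parameters $\beta$ and $\gamma$:

$$\mathrm{BN}(au+b\mathbf 1)=\gamma u+\beta\mathbf 1. \tag{1}$$

### 2.1 Do we need to differentiate BatchNorm?

A partial derivative moves one entry of the batch. This generally changes $a$, $b$ and $u$ together, and tracking their interaction is what makes the usual computation long.

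We move them one at a time instead. When $a$ or $b$ moves, the right side of (1) is constant. When $u$ moves, both the input and the output of BatchNorm are affine in $u$. To keep $u$ standardized, we move it around a circle. The acceleration of this motion is $-u$, and that alone produces the additive term in the smoothness theorem.

## 3 Theoretical Analysis

### 3.1 Setup

We work in the setting of [12] and drop the index $j$ of the unit. Let

$$y=\sigma\hat y+\mu\mathbf 1,\qquad z=\mathrm{BN}(y)=\gamma\hat y+\beta\mathbf 1$$

be the unit's batch before and after normalization, where $\hat y$ is standardized and $\sigma>0$. As in [12], $\gamma$ and $\beta$ are constants, and no stabilizing constant is added to the variance.

Let $\mathcal L$ be the loss computed by the rest of the network, as a function of this unit's batch with the other units held fixed. It is arbitrary: it need not be convex or a sum over examples. The normalized loss is $\widehat{\mathcal L}=\mathcal L\circ\mathrm{BN}$. We write

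$$g=\nabla\mathcal L(z),\qquad H=\nabla^2\mathcal L(z),\qquad v=\nabla\widehat{\mathcal L}(y),\qquad \widehat H=\nabla^2\widehat{\mathcal L}(y).$$

We assume that $\mathcal L$ is differentiable at $z$, and twice differentiable there whenever $H$ appears. Since BN is smooth on non-constant batches, $\widehat{\mathcal L}$ has the same regularity at $y$.

To compare the two networks, [12] takes $g$ and $H$ to be the gradient and Hessian of the unnormalized network as well. This holds, for example, when each unit has $\gamma=\sigma$ and $\beta=\mu$. Under that convention, Theorems 3.1 and 3.2 below give their Theorems 4.1 and 4.2. Our proofs do not use the convention.

### 3.2 Theoretical Results

Let

$$T=\{w\in\mathbb R^m:\ \langle\mathbf 1,w\rangle=\langle\hat y,w\rangle=0\}.$$

These are the directions in which $\hat y$ can be rotated. We start with the size of the gradient.

**Theorem 3.1 (Lipschitzness; [12, Theorem 4.1]).** *The gradient $v$ is $\gamma/\sigma$ times the orthogonal projection of $g$ onto $T$. In particular,*

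$$\|v\|^2=\frac{\gamma^2}{\sigma^2}\left(\|g\|^2-\frac1m\langle\mathbf 1,g\rangle^2-\frac1m\langle g,\hat y\rangle^2\right).$$

The subtracted terms come from the parts of $g$ that would change the mean and the variance of the batch.

Next comes the curvature along the gradient, which governs the second-order error of a gradient step.

**Theorem 3.2 (Smoothness; [12, Theorem 4.2]).** *For every $w\in T$, and in particular for $w=v$,*

$$w^\top\widehat Hw=\frac{\gamma^2}{\sigma^2}\,w^\top Hw-\frac{\gamma}{m\sigma^2}\langle g,\hat y\rangle\|w\|^2. \tag{2}$$

*If moreover $\gamma\neq0$ and $v^\top Hv\le g^\top Hg$, then*

$$v^\top\widehat Hv\le\frac{\gamma^2}{\sigma^2}\left(g^\top Hg-\frac1{m\gamma}\langle g,\hat y\rangle\|v\|^2\right). \tag{3}$$

In [12], the hypothesis for (3) is that $H$ "preserves the relative norms" of $g$ and $v$, and it is used in the form $v^\top Hv\le g^\top Hg$. Nothing is lost by this reading: by (2), that inequality is equivalent to (3).

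The remaining two statements are supplements, and the theorems do not depend on them. First, the long computation in [12] produces the whole matrix $\widehat H$. The part not covered by (2) follows from invariance alone.

**Observation 3.3 (The remaining directions).** *We have $\widehat H\mathbf 1=0$ and $\widehat H\hat y=-v/\sigma$. Hence, for any direction $h=w+p\hat y+q\mathbf 1$ with $w\in T$ and $p,q\in\mathbb R$,*

$$h^\top\widehat Hh=w^\top\widehat Hw-\frac{2p}{\sigma}\langle v,w\rangle .$$

Second, suppose that $y=XW$, where the rows of $X\in\mathbb R^{m\times d}$ are the layer inputs and $W\in\mathbb R^d$ holds the unit's weights. The weight gradients of the two networks are then $X^\top g$ and $X^\top v$. As in the proof in [12], we take the worst case over $X$ in operator norm while holding $g$, $\hat y$ and $\sigma$ fixed.

**Corollary 3.4 (Worst-case weight gradients).** *Let $G=\max_{\|X\|\le\lambda}\|X^\top g\|^2$ and $\widehat G=\max_{\|X\|\le\lambda}\|X^\top v\|^2$. Then*

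$$\widehat G=\frac{\gamma^2}{\sigma^2}\left(G-\frac{\lambda^2}m\langle\mathbf 1,g\rangle^2-\frac{\lambda^2}m\langle g,\hat y\rangle^2\right).$$

This corrects [12, Theorem 4.4], which is printed with $G^2$ in place of $G$ and without the factor $1/m$ in the last term. The printed version cannot hold. For $\lambda=1$, $\gamma=\sigma$ and $g=\hat y/2$, it bounds $\widehat G$ by at most $m^2/16-m^2/4<0$.

We do not revisit the initialization lemma of [12] or the minimax smoothness statement in its appendix.

## 4 Related work

The projection form of the BatchNorm gradient is known. Tian [14] derives it from the Jacobian of the layer. Yang et al. [15] and Doan et al. [8] also compute this Jacobian explicitly. Berner et al. [4] include an account of the smoothing effect in their survey.

The closest work to ours is that of Chiley et al. [6, Section 3.1]. They observe that standardized batches form a sphere with tangent space $T$, and argue geometrically that the Jacobian is a scaled product of two projections. We use the same picture. For Theorem 3.1 alone, our gain over their argument is modest. The main gain is at second order. A proof that starts from the Jacobian must go on to differentiate both $1/\sigma$ and a projection that depends on $y$, as [12] does. Our proof has no such step. Fischer [9] also derives second-order backpropagation equations for BatchNorm, with the aim of computing Hessian–vector products.

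Differentiating a symmetry to constrain derivatives is a familiar device. Arora et al. [3] use the resulting orthogonality of weights and gradients. Kunin et al. [11] develop the gradient and Hessian identities for translation and scale symmetry in general. Equation (5) below and Observation 3.3 are instances of those identities.

Differentiating along great circles is classical in Riemannian optimization [1, 5], whose methods Cho and Lee [7] apply to the weights of batch-normalized networks. Up to scaling, the right side of (2) is the standard expression for a Riemannian Hessian on a sphere. One could therefore assemble (2) from three results:

- that expression for the Riemannian Hessian;
- the fact that radial projection is a second-order retraction [2];
- the fact that pulling back by such a retraction preserves the Hessian [1, Proposition 5.5.5].

This route still needs a second-order analysis of the normalization map, which is contained in the second result. A direct Taylor expansion of $\mathrm{BN}(y+tw)$ needs the same analysis. We avoid it by moving the *input* on a circle too. Our contribution is this short derivation, and we do not claim the formulas as new.

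Finally, these theorems concern one layer at one point. Yang et al. [15] and Soleymani et al. [13] show that stacking normalization layers can make gradients and worst-case Lipschitz constants grow exponentially with depth.

## 5 Conclusions

The Lipschitzness and smoothness theorems for BatchNorm follow from the first and second derivatives of a single identity, and each of their terms has a direct meaning. The factor $\gamma/\sigma$ is the scale factor between the input circle and the output circle. The terms removed from the gradient belong to the two directions that BatchNorm ignores. The term subtracted from the curvature comes from centripetal acceleration.

## A Proofs

### A.1 The rotation identity

Take any $w\in T$ with $\|w\|^2=m$, and put

$$u(t)=\hat y\cos t+w\sin t,\qquad\text{so that}\qquad u(0)=\hat y,\quad u'(0)=w,\quad u''(0)=-\hat y .$$

The vectors $\hat y$ and $w$ are standardized and orthogonal, so $u(t)$ is standardized for every $t$. By (1),

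$$\boxed{\ \widehat{\mathcal L}\big(\sigma u(t)+\mu\mathbf 1\big)=\mathcal L\big(\gamma u(t)+\beta\mathbf 1\big).\ } \tag{4}$$

Also by (1), $\widehat{\mathcal L}(a\hat y+b\mathbf 1)$ does not depend on $a>0$ or on $b$. Its partial derivatives at $(a,b)=(\sigma,\mu)$ therefore vanish:

$$\langle v,\hat y\rangle=\langle v,\mathbf 1\rangle=0,\qquad\text{that is,}\quad v\in T. \tag{5}$$

### A.2 Lipschitzness proof

*Proof of Theorem 3.1.* Differentiating (4) once at $t=0$ gives

$$\sigma\langle v,w\rangle=\gamma\langle g,w\rangle .$$

By scaling, this holds for all $w\in T$. Since $v\in T$, it says that $v$ is the orthogonal projection of $(\gamma/\sigma)g$ onto $T$. The vectors $\mathbf 1/\sqrt m$ and $\hat y/\sqrt m$ form an orthonormal basis of $T^\perp$, so Pythagoras' theorem gives the formula for $\|v\|^2$. ∎

### A.3 Smoothness proof

*Proof of Theorem 3.2.* Differentiate (4) twice at $t=0$, using the chain rule $(f\circ c)''=c'^\top(\nabla^2f)\,c'+\langle\nabla f,c''\rangle$ on each side:

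$$\sigma^2\,w^\top\widehat Hw-\sigma\langle v,\hat y\rangle=\gamma^2\,w^\top Hw-\gamma\langle g,\hat y\rangle .$$

By (5), $\langle v,\hat y\rangle=0$. Dividing by $\sigma^2$ gives (2) when $\|w\|^2=m$. Both sides of (2) are homogeneous of degree two in $w$, so it holds for all $w\in T$, including $w=v$. Substituting $v^\top Hv\le g^\top Hg$ gives (3). ∎

### A.4 Proofs of the supplements

*Proof of Observation 3.3.* By (1), $\widehat{\mathcal L}(ax+b\mathbf 1)=\widehat{\mathcal L}(x)$ for every non-constant $x$, every $a>0$ and every $b$. Taking the gradient in $x$ at $x=\hat y$ gives

$$a\,\nabla\widehat{\mathcal L}(a\hat y+b\mathbf 1)=\nabla\widehat{\mathcal L}(\hat y).$$

Differentiating in $b$ and in $a$ at $(a,b)=(\sigma,\mu)$ yields $\sigma\widehat H\mathbf 1=0$ and $v+\sigma\widehat H\hat y=0$. Now expand $h^\top\widehat Hh$, using the symmetry of $\widehat H$ and $\langle v,\hat y\rangle=0$. ∎

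*Proof of Corollary 3.4.* For any $r\in\mathbb R^m$ and $\|X\|\le\lambda$, we have $\|X^\top r\|\le\lambda\|r\|$. When $r\ne0$, equality is attained at $X=\lambda re^\top/\|r\|$ for any unit vector $e\in\mathbb R^d$. Hence $G=\lambda^2\|g\|^2$ and $\widehat G=\lambda^2\|v\|^2$. Multiplying the identity of Theorem 3.1 by $\lambda^2$ finishes the proof. ∎
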